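# When does approximate prediction yield explanation? Exact bounds for two families of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In exact inductive inference, a class of recursive functions that can be predicted can also be explained. Moser showed that this fails when the prediction errors need only tend to zero. We determine how much explanation survives for two families of predictors. The class to be explained consists of all recursive functions on which the given predictor succeeds.

Suppose that the predictor is stationary: it is asymptotically independent of time, has fading memory, and is uniformly continuous in all data except possibly the latest. Then its class is in $BC_\varepsilon$ if and only if every member is at asymptotic distance less than $\varepsilon$ from a periodic sequence. If instead the predictor is 1-Lipschitz and forgets its initial data, then no inference machine achieves a better tolerance than a single fixed program. Both descriptions can fail for discontinuous predictors of memory two, and for forgetful predictors with Lipschitz constant arbitrarily close to 1. As an application, the recursive functions that asymptotically obey the logistic law with a computable parameter form a $BC_\infty$ class exactly up to and including the Feigenbaum parameter.

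*AMS classification:* 03D20, 68Q32, 37E05

*Keywords:* Inductive inference; approximate prediction; chain recurrence

## 1. Introduction

### 1.1. Prediction and explanation

An observer of an infinite sequence may try to forecast its next term, or to find a program for the whole sequence. When forecasts must eventually be exact, the first ability yields the second. One feeds the forecasts back to the predictor, and after its last mistake this generates the true sequence. In the usual notation, $NV\subseteq EX\subseteq BC$.

Moser [11] introduced approximate versions of these criteria for rational-valued functions. In $NV_\infty$ the prediction errors tend to zero. In $BC_\infty$ the conjectured programs converge uniformly to the target, and in $BC_\varepsilon$ their limiting error is less than $\varepsilon$. He gave an $NV_\infty$ class which is not in $BC_\infty$, and observed that $NV_\infty\not\subseteq BC_\varepsilon$ for every $\varepsilon\le 1/2$ [11, Theorem 34 and Corollary 55]. In Section 3.3 of that paper he attributes the failure to the accumulation of errors under feedback, and argues heuristically that even a 1-Lipschitz predictor does not escape it. In Section 6.2 he considers predictors whose feedback is required to be stable.

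Feedback, however, is only one way to produce explanations. A machine that knows the law behind the forecasts might use it in some other way. We therefore ask: *given a predictor, how accurately can any machine explain all the recursive functions that it predicts?*

### 1.2. Related work

The closest results are Moser's separations. Each exhibits one class that cannot be explained. We know of no earlier result that gives the optimal tolerance for every predictor in a general family.

Our upper bounds use Gold's identification by enumeration [8]. The lower bounds say that enumeration cannot be improved upon for the classes in question. In this they resemble Bārzdiņš' conjecture on robust inference, whose general form Fulk [7] refuted. Exact prediction of periodic words by automata is studied by Smith [14], and inference of paths through recursive trees by Kummer and Ott [9].

Several tools come from dynamics. Fading memory is taken from Boyd and Chua [4], and approximation of trajectories by cycles appears in Smítal [13]. Lemma 9 uses the standard argument about the period of a strongly connected graph. The same argument underlies the structure theory of chain transitive systems in Akin [1] and in Richeson and Wiseman [12]. The steering in Lemma 16 is a form of the device known as nudging in data assimilation.

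### 1.3. Lower bounds for explanation

Write $\mathcal P(G)$ for the class of all recursive functions that a predictor $G$ predicts with errors tending to zero. Let $\varepsilon\in(0,1/2]$ be rational.

In Section 3 we treat *stationary* predictors. They include every recursive function of the latest datum, and every uniformly continuous recursive function of the latest $k$ data. For these, $\mathcal P(G)\in BC_\varepsilon$ if and only if every member is at asymptotic distance less than $\varepsilon$ from a periodic sequence (Theorem 10). Thus one machine, which depends on $\varepsilon$ but not on $G$, succeeds whenever any machine does. When $G$ also has a recursive modulus of continuity, inferability is semidecidable, and the optimal tolerance is unchanged if nonrecursive targets are admitted (Theorem 13).

In Section 4 we apply this to the logistic law with a computable parameter. Its class is in $PEX_\infty$ below the Feigenbaum parameter, in $PBC_\infty-EX_\infty$ at that parameter, and in $NV_\infty-BC_\infty$ above it.

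In Section 5 we allow arbitrary dependence on time, but impose Moser's 1-Lipschitz condition and require that initial data be forgotten. Then $\mathcal P(G)\in BC_\varepsilon$ if and only if one recursive function is at asymptotic distance less than $\varepsilon$ from every member (Theorem 17). Section 6 gives counterexamples just outside the hypotheses of Theorems 10 and 17.

## 2. Preliminaries

### 2.1. Notation and inference criteria

Let $I_{\mathbb Q}=[0,1]\cap\mathbb Q$. In [11], a function on $I_{\mathbb Q}$ is presented along a fixed effective enumeration $q_0,q_1,\dots$ of its domain. We write $f(n)$ for $f(q_n)$, so our functions are sequences in $I_{\mathbb Q}$. The recursive ones form the class $QREC$. We use $\phi_e$ for the partial recursive functions on $\mathbb N$, and $\Phi_e$ for those with values in $I_{\mathbb Q}$. Put
$$f|n=\langle f(0),\dots,f(n-1)\rangle,\qquad \|f-g\|=\sup_n|f(n)-g(n)|,\qquad d(f,g)=\limsup_n|f(n)-g(n)|.$$
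If $\Phi_e$ is not total, we set $\|f-\Phi_e\|=1$. We call $f$ and $g$ *asymptotic* if $d(f,g)=0$. Throughout, $\varepsilon$ is a rational in $(0,1/2]$.

**Definition 1** (Moser [11]). Let $\mathcal C\subseteq QREC$, and let $M$ be a total recursive map from finite sequences to indices.

- $\mathcal C\in BC_\varepsilon$ via $M$ if $\limsup_n\|f-\Phi_{M(f|n)}\|<\varepsilon$ for each $f\in\mathcal C$.
- $\mathcal C\in EX_\varepsilon$ via $M$ if, for each $f\in\mathcal C$, the indices $M(f|n)$ converge to an index of a total $h$ with $d(f,h)<\varepsilon$.

Replacing "$<\varepsilon$" by "$=0$" gives $BC_\infty$ and $EX_\infty$. The prefix $P$ means that $M$ outputs only indices of total functions.

Patching conjectures with the data shows that $EX_\varepsilon\subseteq BC_\varepsilon$ and $PEX_\varepsilon\subseteq PBC_\varepsilon$, and likewise with subscript $\infty$. We also use the exact criteria $NV$, $EX$ and $BC$, and the classical fact that the class of all recursive binary sequences is not in $BC$ (see [5, 11]).

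**Definition 2.** A *predictor* is a total recursive map $G$ from finite sequences in $I_{\mathbb Q}$ to $I_{\mathbb Q}$. The *error* of a sequence $f$ at position $n$ is $|f(n)-G(f|n)|$. Let $\mathcal P^+(G)$ be the class of all $f:\mathbb N\to I_{\mathbb Q}$ whose errors tend to zero, and let $\mathcal P(G)=\mathcal P^+(G)\cap QREC$.

A class is in $NV_\infty$ precisely when it is contained in some $\mathcal P(G)$.

### 2.2. A coding lemma

Our lower bounds for $BC_\varepsilon$ all pass through the following lemma. It extends the rounding argument of [11, Theorem 52].

**Lemma 3.** *Suppose that finite sequences $w_\tau$ in $I_{\mathbb Q}$ are assigned effectively to the binary strings $\tau$. Suppose that $w_{\tau0}$ and $w_{\tau1}$ are proper extensions of $w_\tau$ of equal length, and that they differ at some position by at least $2\varepsilon-2^{-|\tau|}$. Put $g_X=\bigcup_k w_{X|k}$. Then $\{g_X: X\in 2^\omega\text{ recursive}\}\notin BC_\varepsilon$.*

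**Proof.** Let $s_\tau$ be the first such position, and suppose that $M$ infers the class. Define $M'(\tau)$ to be a program that begins with $\tau$ and extends it bit by bit. Having produced $\tau'$, the program computes $\Phi_{M(w_\tau)}(s_{\tau'})$. It appends the bit $i$ for which $w_{\tau'i}(s_{\tau'})$ is nearer to this value, taking $0$ in a tie.

For recursive $X$ there is an $\eta<\varepsilon$ with $\|g_X-\Phi_{M(w_{X|k})}\|\le\eta$ for all large $k$. If also $2\varepsilon-2^{-k}>2\eta$, then by induction every bit appended by the program $M'(X|k)$ is correct. So $M'$ $BC$-infers every recursive binary sequence, which is impossible. $\square$

## 3. Stationary predictors

### 3.1. Periodic explanations

Call two finite sequences *$m$-close* if both have length at least $m$ and their last $m$ entries differ termwise by at most $2^{-m}$. Their lengths need not be equal.

**Definition 4.** A predictor $G$ is *stationary* if for each $\eta>0$ there is an $m$ such that
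$$|G(\sigma a)-G(\tau a)|\le\eta$$
whenever $\sigma,\tau$ are $m$-close and $a\in I_{\mathbb Q}$.

We require neither continuity in $a$ nor that $m$ be computable from $\eta$. In particular, the class in [11, Theorem 34] is predicted by a stationary machine: predict $1/2$ after a $0$ or a $1$, and round the latest datum otherwise.

**Definition 5.** Let $\rho(f)$ be the infimum of $d(f,h)$ over all periodic sequences $h:\mathbb N\to[0,1]$.

**Lemma 6.** *The class $\{f\in QREC:\rho(f)<\varepsilon\}$ is in $PEX_\varepsilon$, and $\{f\in QREC:\rho(f)=0\}$ is in $PBC_\infty$. The same machines succeed on nonrecursive $f$ satisfying the respective conditions.*

**Proof.** Enumerate the eventually periodic sequences in $I_{\mathbb Q}$ by their finite descriptions. If $\rho(f)<\eta$, one of them satisfies $\|f-h\|\le\eta$.

For the first claim, list all pairs $(h,\eta)$ with $h$ in this enumeration and $\eta\in(0,\varepsilon)$ rational. Output $h$ from the first pair such that $h$ is within $\eta$ of all the data. The chosen pair stabilizes, and the final pair satisfies $\|f-h\|\le\eta<\varepsilon$.

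For the second, let $h_{j,n}$ be the first sequence in the enumeration that is within $2^{-j}$ of the data $f|n$. Output $h_{k,n}$ for the largest $k\le n$ such that
$$\|h_{j,n}-h_{j+1,n}\|\le 2^{-j+1}\quad\text{for all }j<k.$$
This test is decidable. Fix $j$. For large $n$, each $h_{i,n}$ with $i\le j$ has stabilized and satisfies $\|f-h_{i,n}\|\le 2^{-i}$. Then $k\ge j$, and the output is within $2^{-j}+\sum_{i\ge j}2^{-i+1}=5\cdot2^{-j}$ of $f$. $\square$

### 3.2. The lower bound

We show that a single predicted recursive function with $\rho(f)\ge\varepsilon$ makes inference impossible. The idea is to cut $f$ into pieces and reassemble them in ways that the predictor cannot detect.

Write $[x]_k=2^{-k}\lfloor2^kx\rfloor$. A *$k$-window* is a sequence of $k+1$ multiples of $2^{-k}$ in $[0,1]$. For $j\le k$, its *projection* to a $j$-window is obtained by keeping the last $j+1$ entries and applying $[\cdot]_j$. For $n\ge k$, put
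$$c^f_k(n)=\langle[f(n-k)]_k,\dots,[f(n)]_k\rangle.$$

**Definition 7.** Fix $f$. A pair of positions $(n,n')$ is a *$k$-step* if $n,n'\ge k$ and $c_k^f(n')=c^f_k(n+1)$. A *$k$-walk* is a sequence of positions whose consecutive pairs are $k$-steps. A *splicing* of $f$ is a function $f\circ a$, where $a:\mathbb N\to\mathbb N$ and, for every $k$, the pair $(a(t),a(t+1))$ is a $k$-step for all large $t$.

The pair $(n,n+1)$ is a $k$-step whenever $n\ge k$, and every $(k+1)$-step is a $k$-step. In a splicing, $a(t)\to\infty$.

**Lemma 8.** *If $G$ is stationary and $f\in\mathcal P^+(G)$, then every splicing $g=f\circ a$ belongs to $\mathcal P^+(G)$.*

**Proof.** Given $\eta>0$, take $m$ as in Definition 4, and take $k\ge m$ with $2^{-k}\le\eta$. A $k$-step from $n$ to $n'$ changes the window by deleting its first entry and appending $[f(n')]_k$. Hence $c_k^g(t)=c^f_k(a(t))$ for all large $t$. So $g|t$ and $f|a(t)$ are $m$-close. Since $g(t)=f(a(t))$,
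$$|G(g|(t+1))-G(f|(a(t)+1))|\le\eta.$$
Also $|g(t+1)-f(a(t)+1)|\le2^{-k}$ for large $t$. The error of $f$ at $a(t)+1$ tends to zero, so the errors of $g$ have upper limit at most $2\eta$. $\square$

**Lemma 9.** *For all $f$, $k$ and $N$, there are $b>N$ and two $k$-walks $u_0,\dots,u_L$ and $v_0,\dots,v_L$ from $b$ to $b$, using only positions $\ge b$, such that for some $t\ge1$,*
$$|f(u_t)-f(v_t)|>2\rho(f)-2^{-k}.$$

**Proof.** There are finitely many $k$-windows. Choose $b>\max(N,k)$ so that every window $c_k^f(n)$ with $n\ge b$ occurs infinitely often. We work with positions $\ge b$ only.

There is a $k$-walk of positive length from any $n$ to any $n'$. Indeed, choose $n''>n$ with the same window as $n'$, advance to $n''-1$, and step to $n'$.

Let $p$ be the greatest common divisor of the lengths of the closed $k$-walks at $b$. These lengths are closed under addition, so they include all large multiples of $p$.

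There are $n,n'>b$ with $n\equiv n'\pmod p$ and $|f(n)-f(n')|>2\rho(f)-2^{-k}$. Otherwise, the midpoints of the ranges of $f$ on the residue classes beyond $b$ would form a periodic $h$ with $d(f,h)\le\rho(f)-2^{-k-1}$.

Advance from $b$ to $n$ and to $n'$, and choose return walks to $b$, of lengths $l$ and $l'$. Both $n-b+l$ and $n'-b+l'$ are multiples of $p$, so $l\equiv l'\pmod p$. By prefixing closed walks at $b$, we can give the two outward walks a common length $t$. By appending closed walks at $b$, we can give the two return walks a common length. The resulting walks have $u_t=n$ and $v_t=n'$. $\square$

**Theorem 10.** *Let $G$ be stationary.*

(a) *The following are equivalent: $\mathcal P(G)\in BC_\varepsilon$; $\mathcal P(G)\in EX_\varepsilon$; $\mathcal P(G)\in PEX_\varepsilon$; $\rho(f)<\varepsilon$ for all $f\in\mathcal P(G)$.*

(b) *The following are equivalent: $\mathcal P(G)\in BC_\varepsilon$ for all $\varepsilon$; $\mathcal P(G)\in BC_\infty$; $\mathcal P(G)\in PBC_\infty$; $\rho(f)=0$ for all $f\in\mathcal P(G)$.*

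**Proof.** By Lemma 6 and the inclusions among the criteria, it suffices to show that $\mathcal P(G)\notin BC_\varepsilon$ whenever some $f\in\mathcal P(G)$ has $\rho(f)\ge\varepsilon$.

Since $f$ is recursive, being a $k$-step is decidable. By Lemma 9 we can therefore find, by search, positions $b_0<b_1<\cdots$ and closed $k$-walks $u^k,v^k$ at $b_k$, of a common length $L_k$, such that
$$|f(u^k_t)-f(v^k_t)|>2\varepsilon-2^{-k}\quad\text{for some }t\ge1.$$

For each binary string $\tau$ of length $k$, define a sequence of positions $a_\tau$ ending in $b_k$. Put $a_\emptyset=\langle0,1,\dots,b_0\rangle$ and
$$a_{\tau0}=a_\tau\,\langle u^k_1,\dots,u^k_{L_k}\rangle\,\langle b_k+1,\dots,b_{k+1}\rangle,$$
and define $a_{\tau1}$ in the same way from $v^k$. All steps added at this stage are $k$-steps.

The sequences $w_\tau=f\circ a_\tau$ satisfy the hypothesis of Lemma 3. Every $g_X$ is a splicing of $f$, so Lemma 8 gives $g_X\in\mathcal P(G)$ for recursive $X$. Hence $\mathcal P(G)\notin BC_\varepsilon$. $\square$

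### 3.3. Convergence to a single index

The criterion $EX_\infty$ is absent from part (b) because it imposes a stronger restriction. We obtain that restriction by the classical method of forcing mind changes [3, 8].

**Theorem 11.** *If $G$ is stationary and $\mathcal P(G)\in EX_\infty$, then every $f\in\mathcal P(G)$ is asymptotic to a periodic sequence of reals.*

**Proof.** Let $M$ infer $\mathcal P(G)$, and let $f\in\mathcal P(G)$. By Theorem 10, $\rho(f)=0$.

Suppose first that $f(n+L)-f(n)\to0$ for some $L\ge1$. Given $\eta>0$, choose a periodic $h$ with $d(f,h)\le\eta$. For each $j$ we have $f(n+jL)-f(n)\to0$, so periodicity gives $|h(n+jL)-h(n)|\le2\eta$ for all $n$ and $j$. The upper and lower limits of $f$ on each residue class modulo $L$ thus differ by at most $4\eta$. Hence $f$ converges on each residue class, as required.

Suppose now that there is no such $L$. We build a recursive sequence of positions $a$, beginning with $\langle0\rangle$.

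*Stage $k$:* The part built so far ends at a position $\ge k$. Search for a finite extension by $k$-steps, ending at a position $\ge k+1$, along which $M$ changes its conjecture on $f\circ a$. Adopt the first one found.

*End of Construction.*

Each search succeeds. One infinite continuation simply advances forever. Another does the same, but inserts one closed $k$-walk, of some length $L\ge1$. Such a walk exists by Lemma 9. Both continuations give recursive splicings of $f$, which lie in $\mathcal P(G)$. Their $d$-distance is $\limsup_n|f(n+L)-f(n)|>0$. The current conjecture cannot be asymptotic to both, so $M$ abandons it on one of them.

Thus $f\circ a$ is a recursive splicing of $f$ on which $M$ does not converge. By Lemma 8 it belongs to $\mathcal P(G)$, a contradiction. $\square$

### 3.4. The threshold of a predictor

Theorem 10 refers to the recursive members of $\mathcal P^+(G)$. For effectively continuous predictors, this reference can be removed.

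**Definition 12.** A predictor $G$ is *effectively stationary* if there is a recursive function $m$ such that $|G(\sigma)-G(\tau)|\le2^{-j}$ whenever $\sigma,\tau$ are $m(j)$-close. Its *threshold* is
$$r(G)=\sup\{\rho(f):f\in\mathcal P^+(G)\}.$$

Every effectively stationary predictor is stationary.

**Theorem 13.** *If $G$ is effectively stationary, then $\mathcal P(G)\in BC_\varepsilon$ if and only if $\varepsilon>r(G)$. This condition is semidecidable from $\varepsilon$ and indices for $G$ and $m$.*

**Proof.** We may assume that $m(j)\ge j$. Call a $k$-window *admissible* if, for every $j$ with $m(j)\le k$, its projection $\sigma a$ to an $m(j)$-window satisfies
$$|a-G(\sigma)|\le3\cdot2^{-j}.$$
If $\sigma a=c^f_{m(j)}(n)$, then $|a-G(\sigma)|$ differs from the error of $f$ at $n$ by at most $2\cdot2^{-j}$. Therefore
$$f\in\mathcal P^+(G)\iff\text{for each }k,\ c_k^f(n)\text{ is admissible for all large }n.\tag{1}$$

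Let $D_k$ be the finite directed graph on the admissible $k$-windows, with an edge $c\to c'$ when the last $k$ entries of $c$ are the first $k$ entries of $c'$. Projections preserve admissibility and edges.

Call $c\in D_k$ a *fork* if there are two closed walks at $c$, of equal positive length, whose windows at some common positive time have last entries differing by at least $2\varepsilon-2^{-k}$. This is decidable, by reachability in $D_k\times D_k$. Projection from level $k+1$ to level $k$ lowers each retained entry by $0$ or $2^{-k-1}$, so it takes forks to forks. After adding a root, the forks form a recursive, finitely branching tree $T_\varepsilon$. We prove
$$r(G)\ge\varepsilon\ \Rightarrow\ T_\varepsilon\text{ is infinite}\ \Rightarrow\ \mathcal P(G)\notin BC_\varepsilon\ \Rightarrow\ r(G)\ge\varepsilon.$$
The last implication follows from Lemma 6. Semidecidability then follows by searching for an empty level of $T_\varepsilon$.

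For the first implication, fix $k$ and $\theta>0$. Choose $f\in\mathcal P^+(G)$ and $l\ge k$ with $2\rho(f)-2^{-l}>2\varepsilon-\theta$. Apply Lemma 9 at level $l$, beyond the last inadmissible $k$-window of $f$. Taking $k$-windows gives two closed walks in $D_k$ with the same base and length. At some positive time their last entries differ by more than $2\varepsilon-\theta-2^{-k}$. This difference is a multiple of $2^{-k}$, so for sufficiently small $\theta$ it is at least $2\varepsilon-2^{-k}$. Thus level $k$ contains a fork.

For the second implication, order the children of each node effectively, and let $c^k$ be the leftmost fork of level $k$. Since the tree is finitely branching, for each $j$ the projection of $c^k$ to level $j$ is eventually constant in $k$. Find two walks witnessing that $c^k$ is a fork.

Let $w_\emptyset$ be empty. For $|\tau|=k$, obtain $w_{\tau i}$ from $w_\tau$ by appending the last entries of the windows at positive times on the $i$th walk. These sequences satisfy the hypothesis of Lemma 3.

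Fix $X$ and $j$, and project the windows used in $g_X$ to level $j$. From some point on, the projected closed walks all have the same base, so together they form one infinite walk in $D_j$. After $j$ further steps, the vertices of this walk are the $j$-windows of $g_X$. By (1), $g_X\in\mathcal P^+(G)$. Lemma 3 now gives $\mathcal P(G)\notin BC_\varepsilon$. $\square$

When $\varepsilon>r(G)$, the machine of Lemma 6 succeeds on all of $\mathcal P^+(G)$. So for these predictors, admitting nonrecursive targets, as proposed in [11, Section 6.4], does not change the attainable tolerances.

Every rational $r\in[0,1/2]$ is a threshold. Take $G(\sigma a)=\min(a,2r)$. Each predicted function is at $d$-distance at most $r$ from the constant $r$. A function that moves ever more slowly between $0$ and $2r$, resting ever longer at each end, is predicted and has $\rho=r$.

## 4. The logistic family

For a computable real $\lambda\in[0,4]$, put $\ell_\lambda(x)=\lambda x(1-x)$ and
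$$\mathcal L_\lambda=\{f\in QREC: f(n+1)-\ell_\lambda(f(n))\to0\}.$$
Choose a recursive sequence of rationals $\lambda_n\in[0,4]$ with $|\lambda_n-\lambda|\le2^{-n}$. Then $\mathcal L_\lambda=\mathcal P(G)$ for the effectively stationary predictor $G(\sigma a)=\lambda_{|\sigma|}a(1-a)$. In particular, $\mathcal L_\lambda\in NV_\infty$.

A *$\delta$-chain* is a sequence $x_0,\dots,x_s$, with $s\ge1$, such that $|x_{i+1}-\ell_\lambda(x_i)|\le\delta$ for all $i<s$. Two points lie in the same *chain class* if, for every $\delta>0$, there are $\delta$-chains from each to the other. Let $\lambda_F=3.5699\ldots$ be the Feigenbaum parameter. We use the following known facts; see [2, 10], and [6] for the chain classes.

- **(F1)** For $\lambda<\lambda_F$ there are finitely many chain classes, and each is a periodic orbit.
- **(F2)** For $\lambda=\lambda_F$, the least periods of the periodic points are exactly the powers of $2$. The chain classes are the periodic orbits and one Cantor set. This set is the limit set of the orbit of $1/2$, and on it $\ell_\lambda$ is conjugate to the dyadic adding machine.
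- **(F3)** For $\lambda>\lambda_F$, some least period is not a power of $2$. Consequently there are $m\ge1$ and disjoint compact intervals $J_0,J_1$ with $\ell_\lambda^m(J_i)\supseteq J_0\cup J_1$ for $i=0,1$.

The number $\lambda_F$ is computable. For rational $\lambda$, the existence of a point of a given least period is decidable by Tarski's theorem. By (F1)–(F3) and Sharkovskii's theorem, $\lambda<\lambda_F$ if and only if some power of $2$ is not a least period. Likewise, $\lambda>\lambda_F$ if and only if some least period is not a power of $2$. Both conditions are recursively enumerable.

**Theorem 14.** *Let $\lambda\in[0,4]$ be computable.*

(a) *If $\lambda<\lambda_F$, then $\mathcal L_\lambda\in PEX_\infty$.*

(b) *If $\lambda=\lambda_F$, then $\mathcal L_\lambda\in PBC_\infty-EX_\infty$.*

(c) *If $\lambda>\lambda_F$, then $\mathcal L_\lambda\notin BC_\varepsilon$ for some $\varepsilon$, and so $\mathcal L_\lambda\in NV_\infty-BC_\infty$.*

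**Proof.** The limit points of any $f\in\mathcal L_\lambda$ lie in one chain class $Z$. Indeed, a sufficiently late segment of $f$ running from near one limit point to near another becomes a $\delta$-chain when its endpoints are replaced by those points.

Suppose that $Z$ is partitioned into compact sets $Z_0,\dots,Z_{p-1}$ with $\ell_\lambda(Z_i)\subseteq Z_{i+1\bmod p}$. These sets are at positive distances from each other, and $\ell_\lambda$ is uniformly continuous. So for large $n$, if $Z_i$ is the set nearest to $f(n)$, then $Z_{i+1\bmod p}$ is the set nearest to $f(n+1)$. Hence, for some $i$,
$$\operatorname{dist}(f(n),Z_{n+i\bmod p})\to0.\tag{2}$$

(a) Apply (2) with singletons. By (F1), each $f\in\mathcal L_\lambda$ is asymptotic to one of finitely many periodic sequences. Their terms are computable, being roots of nonzero polynomials with computable coefficients. Choose $h_1,\dots,h_s\in QREC$ asymptotic to these sequences, and a positive rational $\eta$ smaller than all $d(h_i,h_j)$ with $i\ne j$. Output $h_i$ for the first pair $(i,N)$ such that $h_i$ is within $\eta$ of all data seen at positions $\ge N$. The pair stabilizes, and the final $h_i$ is asymptotic to $f$.

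(b) A periodic orbit and an adding machine both have cyclic partitions into arbitrarily small compact sets. By (F2) and (2), $\rho(f)=0$ for every $f\in\mathcal L_\lambda$, so Lemma 6 gives $\mathcal L_\lambda\in PBC_\infty$. On the other hand, the orbit of $1/2$ is a computable sequence of reals, so it is asymptotic to some $f\in\mathcal L_\lambda$. This $f$ has infinitely many limit points. Theorem 11 gives $\mathcal L_\lambda\notin EX_\infty$.

(c) Take a binary sequence $X$ with arbitrarily long runs of both symbols. By (F3) and compactness, there is an $x$ with $\ell_\lambda^{mi}(x)\in J_{X(i)}$ for all $i$. Let $f:\mathbb N\to I_{\mathbb Q}$ be asymptotic to the orbit of $x$. Then $f\in\mathcal P^+(G)$. For every $p$, the orbit visits both $J_0$ and $J_1$ infinitely often at multiples of $mp$. Thus
$$r(G)\ge\rho(f)\ge\tfrac12\operatorname{dist}(J_0,J_1)>0,$$
and Theorem 13 applies. $\square$

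## 5. Nonexpansive predictors

We now drop stationarity and turn to the continuity condition of [11, Section 3.3].

**Definition 15.** A predictor $G$ is *$L$-Lipschitz* if $|G(\sigma)-G(\tau)|\le L\|\sigma-\tau\|$ for all $\sigma,\tau$ of equal length. It is *forgetful* if, for all $N$ and $\eta>0$, there is an $N'$ such that $|G(\sigma)-G(\tau)|\le\eta$ whenever $\sigma,\tau$ have the same length $\ge N'$ and differ only in their first $N$ entries.

Moser's condition says that $G$ is 1-Lipschitz. Together with forgetfulness, it allows any history to be steered onto any well-predicted sequence.

**Lemma 16.** *Let $G$ be forgetful and 1-Lipschitz. For each rational $t>0$ and each $N$, there is an $N'\ge N$ with the following property. Let $|\sigma|=N$, and let $x$ be a finite or infinite sequence of length $\ge N$ whose errors at positions $\ge N$ are at most $t$. Then some sequence $y$ of the same length extends $\sigma$, has errors at most $2t$ at positions $\ge N$, and agrees with $x$ at positions $\ge N'$.*

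**Proof.** For $n\ge N$, let $y(n)$ be the point of $[G(y|n)-2t,\,G(y|n)+2t]$ nearest to $x(n)$. It is rational and lies between $G(y|n)$ and $x(n)$, so it belongs to $I_{\mathbb Q}$. Moreover,
$$|y(n)-x(n)|\le\max\{0,\ |G(y|n)-G(x|n)|-t\}.\tag{3}$$

Put $N_0=N$, and obtain $N_{i+1}\ge N_i$ from forgetfulness applied to $N_i$ and $t/2$. Suppose that $|y(n)-x(n)|\le D$ for all $n\ge N_i$. For $n\ge N_{i+1}$, replace the first $N_i$ entries of $y|n$ by those of $x$. This changes $G$ by at most $t/2$, and yields a sequence within $D$ of $x|n$. Hence $|G(y|n)-G(x|n)|\le D+t/2$, and (3) gives
$$|y(n)-x(n)|\le\max\{0,D-t/2\}\quad\text{for }n\ge N_{i+1}.$$
Starting from $D=1$, we may take $N'=N_{\lceil2/t\rceil}$. $\square$

Let $S_G$ be the sequence generated by feedback from the empty history, so that $S_G(n)=G(S_G|n)$.

**Theorem 17.** *Let $G$ be forgetful and 1-Lipschitz.*

(a) *$\mathcal P(G)\in BC_\varepsilon$ if and only if there is one $h\in QREC$ with $d(f,h)<\varepsilon$ for all $f\in\mathcal P(G)$.*

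(b) *$\mathcal P(G)\in BC_\infty$ if and only if every $f\in\mathcal P(G)$ is asymptotic to $S_G$.*

**Proof.** In both parts the condition is sufficient, since a constant machine then witnesses $PEX_\varepsilon$ or $PEX_\infty$.

For necessity in (a), call a sequence a *$t$-run* if all its errors are at most $t$. Let $Z_n^t$ be the set of last entries of the $t$-runs of length $n+1$.

*Case 1:* $\limsup_n\operatorname{diam}Z_n^t\ge2\varepsilon$ for every rational $t>0$.

Let $w_\emptyset$ be empty, and suppose that $w_\tau$ has been defined. Put $t=2^{-|\tau|}$. There are arbitrarily long pairs of $t$-runs of equal length whose last entries differ by at least $2\varepsilon-t$. By Lemma 16, $w_\tau$ therefore has two proper extensions of equal length, with all new errors at most $2t$, whose last entries differ by at least $2\varepsilon-t$. Search for such a pair, and call it $w_{\tau0},w_{\tau1}$.

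The errors of every $g_X$ tend to zero. By Lemma 3, $\mathcal P(G)\notin BC_\varepsilon$.

*Case 2:* $\limsup_n\operatorname{diam}Z_n^t<2\varepsilon$ for some rational $t>0$.

The $t$-runs are exactly the sequences obtained by choosing rationals $\delta_i\in[-t,t]$ and letting $x(i)$ be the point of $[0,1]$ nearest to $G(x|i)+\delta_i$. Changing each $\delta_i$ by at most $\theta$ changes $x(n)$ by at most $(n+1)\theta$. Searching a finite grid thus computes $\inf Z_n^t$ and $\sup Z^t_n$ to any precision. Choose $h\in QREC$ with $h(n)$ within $2^{-n}$ of their midpoint.

Let $f\in\mathcal P(G)$, and choose $N$ so that its errors at positions $\ge N$ are at most $t/2$. Apply Lemma 16 with $t/2$, $\sigma=S_G|N$ and $x=f$. This gives an infinite $t$-run that eventually agrees with $f$. Hence $f(n)\in Z^t_n$ for large $n$, and $d(f,h)<\varepsilon$.

For necessity in (b), note that $S_G\in\mathcal P(G)$. By (a), $d(f,S_G)<2\varepsilon$ for every $f\in\mathcal P(G)$ and every $\varepsilon$. $\square$

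Forgetfulness cannot be omitted. The predictor that repeats $f(0)$ is 1-Lipschitz, and its class is in $PEX_\infty$. That class contains the constants $0$ and $1$, so no single $h$ works.

## 6. Sharpness of the hypotheses

Under the hypotheses of either Theorem 10 or Theorem 17, $\mathcal P(G)\in BC_\varepsilon$ implies $\mathcal P(G)\in PBC_\varepsilon$. We show that this implication fails for predictors just outside those hypotheses.

**Lemma 18.** *There is an infinite recursive binary tree $T$ whose recursive paths form a class in $EX-NV$.*

**Proof.** Let $U$ be an infinite recursive binary tree with no recursive path, as constructed by Kleene. Put $\sigma_{e,0}=0^e1$. If $\phi_e(\sigma_{e,i})$ halts in exactly $s$ steps, put $\sigma_{e,i+1}=\sigma_{e,i}b\nu$. Here $b$ is the least bit different from the output, and $\nu$ is the leftmost string of length $s$ in $U$.

Let $T$ contain the strings $0^e$ and $0^e1$. Let it also contain each $\sigma_{e,i}b\nu$, with $b\in\{0,1\}$ and $\nu\in U$, such that $\phi_e(\sigma_{e,i})$ does not halt in fewer than $|\nu|$ steps. This is a tree. Membership of a string $\tau$ is decided by following the $\sigma_{e,i}$ that it extends, running each computation for at most $|\tau|$ steps.

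If all $\sigma_{e,i}$ are defined, the only path above $0^e1$ is $X_e=\bigcup_i\sigma_{e,i}$, and an index for it is computable from $e$. Otherwise every path above $0^e1$ has a tail that is a path of $U$, and so is nonrecursive. The recursive paths are therefore in $EX$: conjecture $0^\omega$ until $0^e1$ appears, and then conjecture $X_e$.

If $\phi_e$ is total, then $X_e$ exists, and $\phi_e$ mispredicts it after every $\sigma_{e,i}$. So the class is not in $NV$. $\square$

Definition 4 allows discontinuity in the latest datum. It cannot allow discontinuity in the latest two.

**Theorem 19.** *There is a predictor $G$, depending only on the last two data, such that $\mathcal P(G)\in EX_\infty-PBC_{1/2}$.*

**Proof.** Let $T$ be as in Lemma 18, and let $\#\tau$ be the number of $\tau$ in length-lexicographic order. For $|\tau|\ge2$, define the *code*
$$z_\tau=\bigl|\tau(|\tau|-2)-2^{-\#\tau-3}\bigr|.$$
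Codes are distinct, effectively recognizable and effectively decodable. They lie in $[0,1/8]\cup[7/8,1]$. Let $G$ predict $b$ when the last two data are $z_\tau,z_{\tau b}$ with $\tau b\in T$. In all other cases let it predict $1/2$.

Let $f\in\mathcal P(G)$, and consider the positions beyond which all errors are less than $1/4$. If $G$ predicts $1/2$ at such a position, the resulting datum is not a code. By induction $G$ then predicts $1/2$ forever, and $f(n)\to1/2$. Otherwise there are a recursive path $X$ of $T$ and an integer $c$ such that $f(n)=z_{X|(n+c)}$ for all large $n$.

To infer $f$, conjecture the constant $1/2$ when the latest datum is not a code. When it is a code $z_\tau$, read off $c$ and run the $EX$-machine of Lemma 18 on $\tau$. Conjecture the corresponding sequence of codes, with value $0$ wherever $n+c<2$. This shows that $\mathcal P(G)\in EX_\infty$.

For every recursive path $X$, the function $F_X(n)=z_{X|(n+2)}$ belongs to $\mathcal P(G)$ and is asymptotic to $X$. Suppose that $\mathcal P(G)\in PBC_{1/2}$ via $M$. From $X|j$, with $j\ge1$, compute $F_X|(j-1)$. Evaluate the conjecture of $M$ on these data at position $j$, and round to $0$ or $1$. This procedure is total on binary strings, and it gives $X(j)$ for all large $j$. So the recursive paths of $T$ form an $NV$ class, a contradiction. $\square$

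The Lipschitz constant in Theorem 17 is also best possible.

**Theorem 20.** *For every rational $\gamma\in(0,1]$ there is a forgetful $(1+\gamma)$-Lipschitz predictor $G$ such that $\mathcal P(G)\in EX_\infty-PBC_{1/2}$.*

**Proof.** Divide $\mathbb N$ into consecutive blocks $B_1,B_2,\dots$, where $B_j$ consists of $j$ intervals of length $2j$. For a binary sequence $X$, let $Y_X$ take the values
$$X(i)\cdot\bigl(0,\tfrac1j,\dots,\tfrac{j-1}j,1,\tfrac{j-1}j,\dots,\tfrac1j\bigr)$$
on the $i$th interval of $B_j$, for $i<j$. Then $Y_X(n+1)-Y_X(n)\to0$. The restriction of $Y_X$ to $B_j$ depends only on $X|j$, and different strings $X|j$ give restrictions at distance $1$.

With $T$ as in Lemma 18, put
$$\Delta_j(y)=\min_{\tau\in T,\ |\tau|=j+1}\ \max_{n\in B_j\cup B_{j+1}}|y(n)-Y_\tau(n)|.$$
Let $j(n)$ be the largest $j\ge1$ with $B_{j+1}\subseteq[0,n)$. If there is none, read $\Delta_{j(n)}$ as $0$. Let
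$$\psi(a)=a-\tfrac\gamma2\min(a,1-a).$$

Split a sequence $f$ into $u(n)=f(2n)$ and $y(n)=f(2n+1)$. The machine $G$ predicts $0$ for $u(0)$ and $y(0)$. For $n\ge1$ it predicts
$$\max\{0,\ \psi(u(n-1))-\tfrac\gamma2\Delta_{j(n)}(y)\}\ \text{ for }u(n),\qquad \min\{y(n-1),u(n)\}\ \text{ for }y(n).$$
Each $\Delta_j$ is 1-Lipschitz, so $G$ is $(1+\gamma)$-Lipschitz. It is forgetful because $j(n)\to\infty$.

Let $F_X$ be the sequence with $u=1$ and $y=Y_X$. If $X$ is a path of $T$, then $\Delta_j(Y_X)=0$ for every $j$, so $F_X\in\mathcal P^+(G)$.

We claim that every $f\in\mathcal P(G)$ is asymptotic either to $0$ or to $F_X$ for a recursive path $X$. We have $u(n)\le\psi(u(n-1))+o(1)$, where $\psi$ is increasing and $\psi(x)<x$ on $(0,1)$.

Suppose that $u(n)\le a$ infinitely often, for some $a\in(0,1)$, and let $0<b<a$. Choose $c>0$ with $\psi(x)\le x-2c$ on $[b,a]$. Once the errors are at most $c$, the sequence $u$ falls by at least $c$ at each step while it is in $[b,a]$, and it cannot leave $[0,b]$. Since $b$ is arbitrary, $u(n)\to0$. The second prediction rule then gives $y(n)\to0$.

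Otherwise $u(n)\to1$, and the first rule gives $\Delta_j(y)\to0$. Let $\tau_j$ be the first string attaining the minimum in $\Delta_j(y)$. For large $j$, both $Y_{\tau_j}$ and $Y_{\tau_{j+1}}$ are within less than $1/2$ of $y$ on $B_{j+1}$. Hence $\tau_{j+1}$ extends $\tau_j$. These strings determine a recursive path $X$, and $d(f,F_X)=0$. This proves the claim.

To infer $f$, conjecture $0$ when the latest value of $u$ is below $1/2$, or when no $\tau_j$ is yet available. Otherwise run the $EX$-machine of Lemma 18 on the latest $\tau_j$, and convert its index for $X$ into an index for $F_X$. By the claim, $\mathcal P(G)\in EX_\infty$.

Finally, suppose that $\mathcal P(G)\in PBC_{1/2}$ via $M$. From $X|j$, compute $F_X$ up to the point where its $y$-part completes $B_j$. Evaluate the conjecture of $M$ at the position where $y$ has the peak coding $X(j)$ in $B_{j+1}$, and round. As in Theorem 19, this $NV$-identifies the recursive paths of $T$, a contradiction. $\square$

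## 7. Summary and open problems

For a stationary predictor, periodic conjectures attain every tolerance that a $BC$-machine can attain on the full predicted class. For a forgetful 1-Lipschitz predictor, one fixed conjecture does. Moser's separation of approximate prediction from approximate explanation therefore holds for every predictor in these two families, apart from the exceptions identified in Theorems 10(b) and 17(b). Theorems 19 and 20 show that discontinuity in one more datum, or any increase in the Lipschitz constant, destroys the respective description.

We leave three questions open.

1. Theorem 11 gives a necessary condition for the class of a stationary predictor to be in $EX_\infty$. What is the exact condition?
2. For a stationary predictor that is not effectively stationary, can the supremum of $\rho$ over $\mathcal P(G)$ be smaller than its supremum over $\mathcal P^+(G)$?
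3. Our lower bounds let the prediction errors tend to zero arbitrarily slowly. What are the optimal tolerances when the errors must obey a prescribed recursive modulus, in the spirit of [11, Section 5.2]?
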